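\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsquare}{\mathop{\square}\displaylimits}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Limits of the Representative-Agent Reduction for Distortion Risk Measures with Nonnegative Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market of risk-averse and risk-seeking agents with distortion risk measures is known to reduce to two representative agents. We study how far this extends to arbitrary continuous distortion functions, for bounded losses and nonnegative allocations. If a non-concave distortion function has infinite slope at zero, then $n$ agents who use it cannot be represented exactly by fewer than $n$ distortion agents. Approximate reduction, with error at most $\eps\|X\|_\infty$ for all losses $X$, is always possible. After a fixed set of $O(\eps^{-2})$ agents is retained, all the others can be replaced by one risk-seeking agent. We construct markets of inverse S-shaped agents for which this order is optimal, even if any fixed number of arbitrary representatives is allowed. When all agents may be redesigned, the worst-case number needed is polynomially smaller: it is at least of order $\eps^{-1}$ and at most of order $\eps^{-5/3}$, up to a logarithmic factor.
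\end{abstract}

\section{Introduction}

Agents who use distortion risk measures and have a common attitude toward risk can often be treated as one. Risk-averse agents share a loss comonotonically \citep{LM94}, and they act as a single agent whose distortion function is the minimum of theirs \citep{JST08}. Risk-seeking agents with nonnegative positions share it counter-monotonically \citep{LLW24}, and they also admit a single representative \citep{GRW24b}. \citet[Theorem 1]{GRW25} combined these facts to reduce a market containing both types to a market of two agents. We ask how much of this reduction survives when the two attitudes are mixed within each agent, as they are for the inverse S-shaped distortion functions of \citet{TK92} and \citet{P98}.

Outside the concave and convex classes, the available formulas concern special families. \citet{ELW18} treated quantile-based risk measures, and \citet{LLT25} treated particular inverse S-shaped distortion functions. For identical agents, \citet{GRW24a} solved an inverse S-shaped problem restricted to counter-monotonic allocations. They also showed, for signed allocations, that the market has the same risk measure as each member only in the concave case. Both this result and Example 5 of \citet{GRW25} exclude one natural representative, but they leave open whether a few other agents could represent the market. More recently, \citet{GRW26} studied the shape of the Pareto frontier. The classical tool for large non-convex markets is the Shapley--Folkman theorem; see \citet{S69} and \citet{KCD17}. Its exceptional agents depend on the aggregate being shared, whereas representative agents must serve for all aggregate risks at once.

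We work with bounded losses, nonnegative allocations and continuous distortion functions for the original agents. Our first result is a dichotomy for $n$ identical agents whose distortion function has infinite slope at zero. The least number of agents in an exact representation is $1$ if the function is concave, and $n$ otherwise (Theorem \ref{th:exact}). We also show that no fixed number of representatives can guarantee a multiplicative factor below $2$ (Proposition \ref{pr:relative}).

We therefore measure the error in units of the largest possible loss. Suppose that $k$ agents are retained and the others are replaced by two representatives. We show that the worst-case error of the best such reduction has exact order $k^{-1/2}$. The lower bound uses inverse S-shaped agents and losses with three values (Theorem \ref{th:lower}). The upper bound holds for all continuous distortion functions, with an absolute constant (Theorem \ref{th:retain}). It also yields nearly optimal allocations in which everyone outside a fixed set of $k$ agents shares counter-monotonically. Finally, $k$ freely designed representatives achieve an error of order $k^{-3/5}$, up to a logarithmic factor (Theorem \ref{th:merge}). For this last problem our lower bound is of order $k^{-1}$, and we do not determine the exact exponent.

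Section \ref{sec:2} sets up the problem. Sections \ref{sec:3} and \ref{sec:4} contain the impossibility results. Section \ref{sec:5} puts nearly optimal allocations in a normal form, from which Section \ref{sec:6} derives the two upper bounds. Section \ref{sec:7} concludes.

\section{Problem formulation}\label{sec:2}

Let $L^+$ be the set of bounded nonnegative random variables on an atomless probability space $(\Omega,\mathcal F,\p)$. Write $S_X(t)=\p(X>t)$ and $[n]=\{1,\dots,n\}$. Monotonicity is meant in the weak sense. Let $\mathcal G$ be the set of increasing functions $g:[0,1]\to[0,\infty)$ with $g(0)=0$, and let $\mathcal H$ be the set of continuous $h\in\mathcal G$ with $h(1)=1$. The original agents use functions in $\mathcal H$. Representatives may use any function in $\mathcal G$; the risk-seeking representative of \citet{GRW25} is not normalized either. For $g\in\mathcal G$, define
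\[
\rho_g(X)=\int_0^\infty g(S_X(t))\,\mathrm dt,\qquad X\in L^+.
\]
This functional is monotone, positively homogeneous and comonotonic additive, and it is subadditive if $g$ is concave \citep{WWW20}. Concavity of $g$ expresses risk aversion, and convexity expresses risk seeking. We call $g$ \emph{inverse S-shaped} if it is concave on $[0,x_0]$ and convex on $[x_0,1]$ for some $x_0\in(0,1)$.

The \emph{cost} of a vector of shares $(X_1,\dots,X_n)$ is $\sum_i\rho_{h_i}(X_i)$. The \emph{value} of the market $(h_1,\dots,h_n)$ is the inf-convolution
\[
V(X)=\dsquare_{i=1}^n\rho_{h_i}(X)=\inf\Big\{\sum_{i=1}^n\rho_{h_i}(X_i):X_i\in L^+,\ \sum_{i=1}^nX_i=X\Big\}.
\]
It suffices to require $\sum_iX_i\ge X$, because the shares can then be shrunk proportionally in each state. The distance between two markets with values $V$ and $W$ is
\[
\|V-W\|=\sup_{0\le X\le1}|V(X)-W(X)|.
\]
A \emph{$(k,r)$-reduction} is a market consisting of at most $k$ of the original agents and at most $r$ representatives. Its \emph{error} is its distance from the original market. The letter $C$ and the notation $O(\cdot)$ always refer to absolute constants.

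Bernoulli losses already restrict the possible representatives.

\begin{lemma}\label{lem:H}
Let $H(0)=0$ and $H(x)=x\inf\{h_i(y)/y:i\in[n],\ 0<y\le x\}$ for $x\in(0,1]$. Then $V(\id_A)\ge H(\p(A))$ for all $A\in\mathcal F$. If a market is within distance $\eps$ of the original one, each of its distortion functions $g$ satisfies $g\ge H-\eps$.
\end{lemma}

\begin{proof}
Let $x=\p(A)>0$. A share $X_i\le\id_A$ has $S_{X_i}\le x$ on $[0,\infty)$, so $\rho_{h_i}(X_i)\ge\E[X_i]H(x)/x$. Summing over $i$ gives the first claim. The second follows from $g(x)\ge W(\id_A)$, where $W$ is the value of the other market.
\end{proof}

\section{Limits of the problem reduction}\label{sec:3}

\subsection{Exact reduction}

We begin with identical agents who strongly overweight rare losses.

\begin{theorem}\label{th:exact}
Let $n\ge2$ and $h_1=\dots=h_n=h\in\mathcal H$, where $h(x)/x\to\infty$ as $x\downarrow0$. The following hold.
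\begin{itemize}
\item[(i)] If $h$ is concave, then $V=\rho_h$.
\item[(ii)] If $h$ is not concave, there is $\eta>0$ such that every market of fewer than $n$ agents with distortion functions in $\mathcal G$ is at distance at least $\eta$ from the original one.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from subadditivity. For (ii), take $H$ from Lemma \ref{lem:H}. It is continuous, and it is increasing because $H(x)=\min_{0<s\le1}h(sx)/s$. The ratio $H(x)/x$ is decreasing and unbounded. If $H(x)<h(x)$, this ratio is constant near $x$. A concave $H$ would then be linear on $[0,x]$, which is impossible. Concavity of $H$ would therefore force $H=h$, and so $H$ is not concave.

Choose $0<a<b<1$ such that $H$ lies somewhere below its chord $L$ over $[a,b]$. For small $\kappa>0$, the function $H(x)-L(x)+\kappa(x-a)(b-x)$ attains its minimum over $[a,b]$ at an interior point $p$. Thus a strictly convex parabola touches $H$ from below at $p$. Its tangent $\ell$ satisfies $\ell(p)=H(p)$ and $\ell<H$ on $[a,b]\setminus\{p\}$. In particular, $H$ is not affine near $p$, so $H(p)=h(p)$. Moreover, $\ell(a)<\ell(p)$ and $\ell(b)/b<\ell(p)/p$, so $\ell$ has positive slope and positive intercept. The concave function
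\[
\psi(x)=\min\{x\ell(a)/a,\ \ell(x),\ \ell(b)\}
\]
equals $\ell$ on $[a,b]$. By the monotonicity of $H$ and of $H(x)/x$, we have $\psi\le H$, with equality only at $0$ and $p$.

Take events $B\subset B'$ of probabilities $a$ and $b$. Choose events $B\subset A_i\subset B'$ of probability $p$ that are independent given $B'\setminus B$, and put $X=\sum_{i=1}^n2^{-i}\id_{A_i}$. This loss takes $2^n$ values with positive probability. With $T=1-2^{-n}$, we have $S_X\in[a,b]$ on $[0,T)$, and hence
\[
\rho_\psi(X)=T\ell(\E[X]/T)=Th(p)\ge V(X).
\]

Let $W_0$ be the value of the market of $n-1$ agents using $H$. The laws on $[0,1]^{n-1}$ whose coordinate sum is distributed as $X$ form a weakly compact set, on which the cost is continuous. Hence there is a vector $(Y_j)$ whose sum is distributed as $X$ and for which
\[
W_0(X)\ge\sum_{j=1}^{n-1}\rho_H(Y_j)\ge\sum_{j=1}^{n-1}\rho_\psi(Y_j)\ge\rho_\psi(X).
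\]
Equality in the middle would force $S_{Y_j}\in\{0,p\}$ on $[0,\infty)$. Each $Y_j$ would then take at most two values, and their sum at most $2^{n-1}$ values. Therefore $\gamma=W_0(X)-V(X)>0$. By Lemma \ref{lem:H}, a market of fewer than $n$ agents at distance $\eps$ has value at least $W_0(X)-(n-1)\eps$ at $X$. This gives $\eps\ge\gamma/n$.
\end{proof}

\begin{example}
Part (ii) applies to $h(x)=\exp(-(-\log x)^\alpha)$, $0<\alpha<1$, of \citet{P98}, and to the inverse S-shaped functions of \citet{TK92}. It also applies to $h(x)=\max\{\sqrt x,2x-x^2\}$ from Example 5 of \citet{GRW25}. Exact reduction remains impossible for heterogeneous agents with $\|h_i-h\|_\infty<\eta/n$, since this perturbation moves the market by less than $\eta$.
\end{example}

\subsection{Reduction with a relative error}

A small relative error is also out of reach, unless nearly as many agents are used as in the original market.

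\begin{proposition}\label{pr:relative}
Let $k<n$ and $\lambda<2-k/n$. There is a market of $n$ agents with a common inverse S-shaped $h\in\mathcal H$ such that no market of $k$ distortion agents has a value $W$ with $V\le W\le\lambda V$.
\end{proposition}

\begin{proof}
For $0<\beta<1/n$, let $h(x)=\max\{x,\min\{x/\beta,1\}/n\}$. Then $H=h$, so $V(\id_A)=h(\p(A))$. Let $\p(B)=\beta$ and $X=n\id_B+\id_{B^c}$. Splitting $B^c$ into equally likely events $A_1,\dots,A_n$ gives $X=\sum_i\id_{B\cup A_i}$, whence $V(X)\le1+n\beta$.

Any allocation $(Y_j)$ of $X$ among $k$ agents satisfies $\sum_j(Y_j\wedge1)\ge1$ and $\sum_j(Y_j-1)_+\ge(n-k)\id_B$. If $W\ge V$, comonotonic additivity yields
\[
W(X)\ge W(1)+(n-k)W(\id_B)\ge2-k/n.
\]
The claim follows by taking $\beta$ small.
\end{proof}

\section{A lower bound for approximate reduction}\label{sec:4}

We now construct a market with $m$ types and $m$ agents of each type. For each type, there is a loss whose efficient sharing needs many agents of that type.

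\begin{theorem}\label{th:lower}
For every $m\in\mathbb N$, there is a market of $m^2$ agents with inverse S-shaped distortion functions in $\mathcal H$ for which every $(k,r)$-reduction with $k\le m^2/4$ and $r\le m/4$ has error at least $1/(480m)$.
\end{theorem}

\begin{proof}
Set $w=1/(4m)$, $\Delta=w/12$ and $\sigma=\Delta/(2m)$. For $j\in[m]$, let $a_j=1/2+jw$ and $c_j=(1+a_j)/4$. There are $m$ agents of type $j$. Their distortion function interpolates linearly between $(0,0)$, $(\sigma,c_j)$, $(a_j,c_j)$ and $(1,1)$, and it dominates
\[
\bar h_j(x)=c_j\max\{\min\{x/\sigma,1\},\,x/a_j\}.
\]
Since $\bar h_j(x)/x$ is decreasing, $H\ge\min_j\bar h_j$.

Consider a reduction with value $W$ and error $\eps$, where we may assume $\eps\le1/3$. Some type $\ell$ has at most $m/4$ retained agents. Put $b=a_\ell-w/2$ and
\[
\psi(x)=\min\{c_\ell x/b,\ c_\ell+(x-b)/6\}.
\]
This function is concave, and $1/2\le c_\ell/b\le1$. For $u=|j-\ell|\ge1$,
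\[
\psi(a_j)\le
\begin{cases}
c_\ell+(u+\tfrac12)w/6\le c_j,&j>\ell,\\
c_\ell-(u-\tfrac12)w/2\le c_j,&j<\ell.
\end{cases}
\]
As $\psi$ is increasing, $\psi(x)/x$ is decreasing and $\psi(x)\le x$, it follows that $\bar h_j\ge\psi$ for $j\ne\ell$. Also, $\bar h_\ell(x)\ge\psi(x)-\Delta\id_{\{x>b\}}$. Since $H\ge1/3$ on $[\sigma,1]$, Lemma \ref{lem:H} shows that every representative satisfies
\begin{equation}\label{eq:rep}
g(x)\ge(1-3\eps)\big(\psi(x)-\Delta\id_{\{x>b\}}\big)-\sigma,\qquad x\in[0,1].
\end{equation}
The agents of type $\ell$ satisfy \eqref{eq:rep} as well.

Take disjoint events $B,A_1,\dots,A_m$ with $\p(B)=b$ and $\p(A_i)=w/2$, and let $X=m^{-1}\sum_i\id_{B\cup A_i}$. Using the $m$ agents of type $\ell$ gives $V(X)\le c_\ell$, whereas $\rho_\psi(X)=c_\ell+\Delta$. Every share $Y\le X$ has $S_Y(t)\le b$ for $t\ge1/m$. The reduction contains at most $m/2$ agents who are representatives or of type $\ell$. By \eqref{eq:rep} and the subadditivity of $\rho_\psi$,
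\[
c_\ell+\eps\ge W(X)\ge(1-3\eps)\Big(c_\ell+\Delta-\frac m2\cdot\frac\Delta m\Big)-\frac{m\sigma}2\ge c_\ell+\frac\Delta4-\frac{3\eps}2 .
\]
Hence $\eps\ge\Delta/10=1/(480m)$.
\end{proof}

Thus, an error of $\eps$ requires either of order $\eps^{-2}$ retained agents or of order $\eps^{-1}$ representatives. The next two sections show that the first order is attained.

\section{Allocations in a general market}\label{sec:5}

In the proofs of the upper bounds, we assume that the $h_i\in\mathcal H$ are piecewise linear, that $0\le X\le1$, and that $X$ and all shares take finitely many values. This loses no generality. Changing each $h_i$ by at most $\eps/n$ changes every cost by at most $\eps$. Rounding $X$ and the shares up to a fine grid, and then shrinking the shares, increases the cost arbitrarily little. Any original agent can absorb a constant $s\ge0$ at cost $s$. We therefore set constants aside, include them in the cost, and give them to a retained agent at the end.

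A share is a sum of \emph{layers} $t\id_A$ with nested non-null events $A$. Such a layer has \emph{thickness} $t$ and \emph{size} $\p(A)$. If it is evaluated with $f\in\mathcal G$, it has \emph{rate} $f(\p(A))$ and cost $tf(\p(A))$.

\subsection{Rounding and pooling}

A \emph{plan} is a finite family of triples $(i,a,t)$, each assigning a size $a$ and a thickness $t$ to an agent $i$. The \emph{load} of an agent is the total thickness assigned to that agent. The plan \emph{covers} $Z$ if
\[
\E[Z\id_A]\le\sum t\min\{a,\p(A)\}\qquad\text{for all }A\in\mathcal F.
\]
A family of layers covers its sum, and a union of plans covers the sum of what they cover. The next lemma combines the rounding method of \citet{ST93} with the flow criterion of \citet{G57} and \citet{R57}.

\begin{lemma}\label{lem:round}
Let $f_i\in\mathcal G$, and suppose that a plan with loads at most $\tau$ covers $Z$. There are events $A_i$, one for each agent in the plan, such that $Z\le2\tau+\tau\sum_i\id_{A_i}$ and $\tau\sum_if_i(\p(A_i))\le\sum tf_i(a)$.
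\end{lemma}

\begin{proof}
Lay the triples along the half-line in order of decreasing size, each on an interval of length $t$. Let $a(s)$ be the size at position $s$, with $a(s)=0$ beyond the last triple. Cut the occupied part into slots of length $\tau$, discarding an incomplete last slot. Dividing thicknesses by $\tau$ gives a fractional matching of all slots to agents. By integrality of the bipartite matching polytope, we can select one triple from each slot, with distinct agents, so that their total cost at thickness $\tau$ is at most the cost of the plan. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the selected sizes.

The covering condition at $A=\{Z>y\}$ gives $\E[(Z-y)_+]\le\int_y^\infty a(s)\,\mathrm ds$. For $\xi=\lceil(Z/\tau-2)_+\rceil$ and every integer $q\ge0$, we obtain
\[
\E[(\xi-q)_+]\le\frac1\tau\int_{(q+1)\tau}^\infty a(s)\,\mathrm ds\le\sum_{j>q}\alpha_j .
\]
Consider the network in which slot $j$ supplies at most $\alpha_j$, value $v$ demands $v\p(\xi=v)$, and each arc to $v$ has capacity $\p(\xi=v)$. The displayed inequalities are its cut conditions, so a flow $(x_{jv})$ meets all demands. View $\{\xi=v\}$ as a circle of length $\p(\xi=v)$, and place consecutive arcs of lengths $x_{jv}$ on it. They cover it $v$ times. Assign to the agent of slot $j$ the union of its arcs.
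\end{proof}

Next, we convexify the cheap parts of the distortion functions. The construction is the greedy solution of the multiple-choice knapsack relaxation; see \citet{SZ79}. Fix a \emph{cap} $c\in(0,1)$, and put $r_i=\max\{x:h_i(x)\le c\}$. Let $\check h_i$ be the largest convex minorant of $h_i$ on $[0,r_i]$. Its \emph{vertices} are $0$, $r_i$ and its kinks. At these points it agrees with $h_i$.

\begin{lemma}\label{lem:pool}
Let $P\subseteq[n]$, and let $v_i$, $i\in P$, be vertices with $\sum_{i\in P}h_i(v_i)\ge1$. Let $\lambda$ be at least every slope of $\check h_i$ on $[0,v_i]$, $i\in P$. Define the convex function $G$ on $[0,\infty)$ by joining these segments from the origin in order of increasing slope, and continuing with slope $\lambda$. The following hold, with all sums over $P$.
\begin{itemize}
\item[(i)] If $R,B_i\in L^+$ and $\p(B_i>0)\le v_i$, then $\rho_G(R+\sum B_i)\le\lambda\E[R]+\sum\rho_{h_i}(B_i)$.
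\item[(ii)] If $0\le Z\le1$, there are a constant $s\ge0$ and shares $B_i'$ with disjoint supports such that $\p(B_i'>0)\le v_i$, $\sum B_i'=(Z-s)_+$ and $s+\sum\rho_{\check h_i}(B_i')\le\rho_G(Z)$. The layers of the $B_i'$ whose sizes are not vertices have total thickness at most $1$. Consequently, $s+\sum\rho_{h_i}(B_i')\le\rho_G(Z)+\max_ih_i(v_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the majorization argument of \citet[Proposition 5]{GRW25}. Put $Z=R+\sum B_i$ and $\Sigma=S_R+\sum S_{B_i}$. Subadditivity of $x\mapsto x\wedge t$ gives $\int_0^t\Sigma\ge\int_0^tS_Z$ for all $t$. Since $G'_+(S_Z(t))$ is nonnegative and decreasing in $t$,
\[
\int_0^\infty\big(G(\Sigma)-G(S_Z)\big)\ge\int_0^\infty G'_+(S_Z)(\Sigma-S_Z)\ge0.
\]
It remains to note that $G(\Sigma)\le\lambda S_R+\sum h_i(S_{B_i})$.

(ii) Let $v=\sum v_i$. Traversing the segments in order gives increasing functions $\varphi_i:[0,v]\to[0,v_i]$ with $\sum\varphi_i(x)=x$ and $\sum\check h_i(\varphi_i(x))=G(x)$. For each $x$, at most one $\varphi_i(x)$ is not a vertex. Put $s=\inf\{t\ge0:S_Z(t)\le v\}$. For each value $z>s$, split $\{Z=z\}$ into parts of probabilities $\varphi_i(\p(Z\ge z))-\varphi_i(\p(Z>z))$. Let $B_i'$ equal $Z-s$ on the $i$th parts and zero elsewhere. Then $S_{B_i'}(t)=\varphi_i(S_Z(s+t))$. For $t<s$, we have $G(S_Z(t))\ge1$. The claims follow.
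\end{proof}

We apply Lemma \ref{lem:pool} through the following constructions.

\paragraph{Splitting.} Given a vertex $v_i$, put $f_i(x)=h_i((v_i+x)\wedge1)\id_{\{x>0\}}$. If $\p(B>0)\le v_i$ and $y=\|Y\|_\infty$, then
\begin{equation}\label{eq:join}
h_i(S_{B+Y}(t))\le
\begin{cases}f_i(S_Y(t)),&t<y,\\ h_i(S_B(t-y)),&t\ge y.\end{cases}
\end{equation}
In particular, $\rho_{h_i}(B+Y)\le\rho_{h_i}(B)+\rho_{f_i}(Y)$.

For a share $X_i$, take an event $T_i$ of probability $v_i$ that is nested with its layers, and write $X_i=B_i+R_i+Y_i$. Here $B_i=X_i\id_{T_i}$, while $R_i$ and $Y_i$ collect the parts outside $T_i$ of the layers of rate at most $c$ and above $c$, respectively. Let $\theta_i$ be the total thickness of the layers of rate above $c$. Let $\gamma_i(v_i)=\sum t(h_i(a)-h_i(v_i))$, summed over the layers with size $a\in(v_i,r_i]$. Then
\begin{equation}\label{eq:split}
\rho_{h_i}(B_i)+\gamma_i(v_i)+\rho_{f_i}(Y_i)=\rho_{h_i}(X_i)+h_i(v_i)\theta_i .
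\end{equation}

\paragraph{Pooling.} To \emph{pool} $P$ at price $\lambda$, we split its shares and apply Lemma \ref{lem:pool}(ii) to $Z=\sum_{i\in P}(B_i+R_i)$. Agent $i$ then holds $B_i'+Y_i$ and is charged $\rho_{h_i}(B_i')+\rho_{f_i}(Y_i)$. By \eqref{eq:split} and Lemma \ref{lem:pool}, the cost increases by at most
\begin{equation}\label{eq:pool}
\sum_{i\in P}h_i(v_i)\theta_i+\max_{i\in P}h_i(v_i)-\sum_{i\in P}\big(\gamma_i(v_i)-\lambda\E[R_i]\big).
\end{equation}

\paragraph{States.} Given at least $K+1/c$ agents, traverse all their segments in order of increasing slope. After each segment, agent $i$ stands at a vertex $u_i$; put $b_i=h_i(u_i)$. Stop as soon as the sum of the $b_i$, omitting the $K$ largest, reaches $1$. Let $\lambda>0$ be the last slope traversed. We call $(u_i,b_i,\lambda)$ the \emph{$K$-state}. It does not depend on $X$. The trimmed sum is at most $2$, so at most $3K$ agents have $b_i>1/K$. Moreover, $h_i(a)-b_i\ge\lambda(a-u_i)$ on $[u_i,r_i]$, so $\gamma_i(u_i)\ge\lambda\E[R_i]$.

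Suppose that $\sum\theta_i\le\delta K$ for some $\delta>0$. The \emph{standard pool} contains all agents with $b_i\le1/K$. Further agents with $\theta_i\le\delta$ are added one at a time until $\sum_{i\in P}b_i\ge1$. This is possible because at most $K$ agents have $\theta_i>\delta$. The $b_i$ of the added agents sum to at most $2$. Hence, with $v_i=u_i$, the first term of \eqref{eq:pool} is at most $3\delta$.

\subsection{A normal form}

In an allocation of cost at most $1$, the layers of rate above $2^{-d}$ can have total thickness of order $2^d$. We show that, outside a small fixed set of agents, this can be lowered to $2d$.

\begin{proposition}\label{pr:normal}
Let $p$ be a power of $2$ larger than an absolute constant, and write $\delta=p^{-3}=2^{-D}$. There is a nonempty $U\subseteq[n]$ with $|U|\le CD\delta^{-5/3}$ such that every $X$ has an allocation of cost at most $V(X)+C\delta$ with the following property. For each $d\in[D]$, the layers of rate above $2^{-d}$ held outside $U$ have total thickness at most $2d$.
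\end{proposition}

\begin{proof}
Put $K=p^5$. We may assume $n\ge30DK$, since otherwise $U=[n]$ works. All states and lists below then exist. Start with an allocation of cost at most $\min\{1,V(X)+\delta\}$.

\medskip\noindent\emph{Step 1.} Use the cap $c=p^{-2}$, so that $\sum\theta_i\le p^2=\delta K$. Let $(u_i,b_i,\lambda)$ and $(u_i',b_i',\lambda')$ be the $K$-state and the $6K$-state of the same traversal. Put $U_1=\{i:b_i'>1/K\}$; then $|U_1|\le8K$. We claim that, at an extra cost $O(\delta)$,
\begin{equation}\label{eq:step1}
\text{the layers of rate above $\delta$ outside $U_1$ have total thickness at most $3p^2$.}
\end{equation}
By \eqref{eq:join}, this holds once every $i\notin U_1$ has been pooled at $u_i$ or $u_i'$. Let $\Gamma=\sum_{i\notin U_1}\gamma_i(u_i')$. We distinguish three cases.

\smallskip\noindent\emph{Case 1: $\Gamma\le1/p$.} A layer outside $U_1$ with thickness $t$ and rate in $(\delta,c]$ contributes at least $t\delta/2$ to $\Gamma$. These layers have total thickness at most $2p^2$, so \eqref{eq:step1} already holds.

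\smallskip\noindent\emph{Case 2: $\Gamma>1/p$ and $\lambda\le(1-1/p)\lambda'$.} Use the standard pool of the $K$-state. For $a\in(u_i',r_i]$,
\[
h_i(a)-b_i-\lambda(a-u_i)\ge h_i(a)-b_i'-\lambda(a-u_i')\ge(h_i(a)-b_i')/p.
\]
The last sum in \eqref{eq:pool} is thus at least $\Gamma/p\ge c$, and the cost increases by at most $3\delta$.

\smallskip\noindent\emph{Case 3: $\Gamma>1/p$ and $\lambda>(1-1/p)\lambda'$.} Now $\lambda'\le(1+2/p)\lambda\le2\lambda$. We pool at price $\lambda'$ and use a reserve of agents to avoid the second term of \eqref{eq:pool}.

Call $i$ \emph{good} if $b_i\le1/K$, $\theta_i\le\delta$ and $\rho_{h_i}(X_i)\le1/K$. At most $5K$ agents are not good. Order the good agents by decreasing $b_i'$, and form blocks of $m=16/\delta$ agents. Let $\beta_j$ be the largest $b_i'$ in block $j$. Take the first $j$ with $\beta_j\le4\delta$ or $\beta_{j+1}\ge\beta_j/2$. Then $j\le D$; put $\beta=\beta_j$.

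Let $P$ contain all agents outside $U_1$, and add agents from the blocks after $j$ until $\sum_{i\in P}b_i'\ge1$. This is possible since $5K+Dm\le6K$. Set $v_i=u_i'$ on $P$. As for the standard pool, $\sum_{i\in P}h_i(v_i)\theta_i\le3\delta$. If $\beta\le4\delta$, pooling $P$ costs at most $7\delta$, and we are done.

Otherwise, let $Q\subseteq U_1$ be block $j$, and add it to $P$ with the earlier vertices $v_i=u_i$. The bound $3\delta$ still holds, and $h_i(v_i)\le\beta$ throughout $P$. For $i\in Q$, put $x_i=u_i'-u_i$. Since $\lambda x_i\le b_i'-b_i\le\lambda'x_i$ and $\beta/2\le b_i'\le\beta$,
\begin{equation}\label{eq:x}
\beta/4\le\lambda'x_i\le2\beta .
\end{equation}
Split the shares in $P$, and set aside $R^*=(2\beta/\Gamma)\sum_{i\notin U_1}R_i$. Note that $2\beta\le\Gamma$ and $\lambda'\E[R^*]\le2\beta$. Put $Z=\sum_{i\in P}(B_i+R_i)-R^*$. For $i\in Q$, we have $\lambda'\E[R_i]\le\gamma_i(v_i)+2/(pK)$. Lemma \ref{lem:pool}(i) therefore gives
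\begin{equation}\label{eq:a}
\rho_G(Z)\le\sum_{i\in P}\big(\rho_{h_i}(B_i)+\gamma_i(v_i)\big)-2\beta+32\delta .
\end{equation}

Take $s$ and $B_i'$ from Lemma \ref{lem:pool}(ii). Whenever a layer of $B_i'$ has a size above $u_i$ that is not a vertex, shrink its event to the size of the preceding vertex, keeping the events nested. Call the result $B_i''$, and put $R'=\sum(B_i'-B_i'')$. The slopes involved are at least $\lambda$, and the affected layers have total thickness at most $1$. Hence $\lambda\E[R']\le\beta$. The remaining layers whose sizes are not vertices have rates at most $1/K$. Using $(\lambda'-\lambda)\E[R']\le2\beta/p\le2\delta$, we get
\begin{equation}\label{eq:b}
s+\sum_{i\in P}\rho_{h_i}(B_i'')\le\rho_G(Z)-\lambda\E[R']+1/K\le\rho_G(Z)-\lambda'\E[R']+3\delta .
\end{equation}

It remains to allocate $R'+R^*$, which is at most $1$. Its mean is at most $v=\E[R']+2\beta/\lambda'$, and $2\beta\le\lambda'v\le4\beta$. Assign to each $i\in Q$ the size $x_i$ with thickness $t_i=v/(mx_i)$. By \eqref{eq:x}, we have $x_i\le v$ and $t_i\le\delta$. Thus $\sum_{i\in Q}t_i\min\{x_i,x\}\ge\min\{v,x\}$ for all $x\ge0$, so this plan covers $R'+R^*$. Since $f_i(x_i)\le1/K+\lambda'x_i$, its cost is at most $\lambda'\E[R']+2\beta+16/K$. Add the layers of $Y_i$, $i\in Q$, and apply Lemma \ref{lem:round} with $\tau=2\delta$. Together with \eqref{eq:join}, \eqref{eq:split}, \eqref{eq:a} and \eqref{eq:b}, this proves \eqref{eq:step1} at an extra cost $O(\delta)$.

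\medskip\noindent\emph{Step 2.} Shrink the shares so that their sum is at most $X$. Consider only the agents outside $U_1$, now with the cap $\delta$. Take their $3K$-state, and let $U_2$ be the set of the at most $9K$ agents with $b_i>1/(3K)$. By \eqref{eq:step1}, $\sum\theta_i\le3\delta K$, so the standard pool costs at most $4\delta$. Each $i\notin U_1\cup U_2$ now holds $B_i'+Y_i$. Define the \emph{capacity} at rate $z$ by
\begin{equation}\label{eq:cap}
a_i(z)=\max\{x\in[0,1]:f_i(x)\le z\}.
\end{equation}
This function is increasing and right-continuous. For $d=1,\dots,D$ in turn, let $E_d$ consist of the $9K$ agents, outside $U_1\cup U_2$ and the earlier lists, with the largest scores $\max\{a_i(z)/z:2^{-d}\le z\le2^{1-d}\}$. Set $U=U_1\cup U_2\cup\bigcup_dE_d$. This set does not depend on $X$.

Let band $d$ consist of the layers of the $Y_i$, $i\notin U$, with rates in $(2^{-d},2^{1-d}]$. Suppose that its thickness exceeds $2$. Write $Z_d\le1$ for its sum and $\Gamma_d$ for its cost, so that $2^{1-d}\le\Gamma_d\le3p^22^{1-d}$. If $e$ is the smallest score in $E_d$, then $\E[Z_d]\le e\Gamma_d$.

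Choose $6K$ members $i$ of $E_d$ with $\theta_i\le\delta$. Each has some $z_i\in[2^{-d},2^{1-d}]$ with $a_i(z_i)\ge ez_i$. Assign to it the size $ez_i$ with thickness $t_i=\Gamma_d/(6Kz_i)\le\delta$. This plan costs at most $\Gamma_d$. It covers $Z_d$, because
\[
\sum_it_i\min\{ez_i,x\}\ge\min\{e\Gamma_d,\,x\},\qquad x\ge0.
\]
Replace every band of thickness above $2$ by such a plan. Add the layers of the $Y_i$ of the chosen agents, and apply Lemma \ref{lem:round} once, with $\tau=2\delta$. Each remaining band has thickness at most $2$, and \eqref{eq:join} completes the proof.
\end{proof}

\section{Applications to the reduction problem}\label{sec:6}

Both applications start from the same construction. Take $\delta$ and $U$ from Proposition \ref{pr:normal}, and let $J=[n]\setminus U$. We use the cap $\delta$ and the vertices $v_i=r_i$, with the corresponding functions $f_i$ and capacities \eqref{eq:cap}. For $P\subseteq J$ with $|P|\ge1/\delta$, let $g_P$ be the function $G$ of Lemma \ref{lem:pool}, with $\lambda$ equal to the largest slope. Suppose that $|J|\ge1/\delta$. Pooling $J$ in the allocation of Proposition \ref{pr:normal} produces shares $X_i$, $i\in U$, and $B_i+Y_i$, $i\in J$, whose sum is at least $X$ and which satisfy
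\begin{equation}\label{eq:normal}
\sum_{i\in U}\rho_{h_i}(X_i)+\sum_{i\in J}\big(\rho_{h_i}(B_i)+\rho_{f_i}(Y_i)\big)\le V(X)+CD\delta .
\end{equation}
The $B_i$ have disjoint supports, with $\p(B_i>0)\le r_i$. All layers of the $Y_i$ have rate above $\delta$, and those of rate above $2^{-d}$ have total thickness at most $2d$.

\subsection{Retained agents and one risk-seeking representative}

The two parts of the next theorem are approximate counterparts of the two parts of Theorem 1 of \citet{GRW25}. No assumption on risk attitudes is needed.

\begin{theorem}\label{th:retain}
Let $h_1,\dots,h_n\in\mathcal H$ and $\eps\in(0,1)$. There are a nonempty $I\subseteq[n]$ with $|I|\le C\eps^{-2}$ and a continuous convex $g\in\mathcal G$ such that the following hold for every $X\in L^+$.
\begin{itemize}
\item[(i)] There is an allocation of cost at most $V(X)+\eps\|X\|_\infty$ in which the shares $X_i$, $i\notin I$, have disjoint supports. In particular, these shares are counter-monotonic.
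\item[(ii)] With $W=\big(\dsquare_{i\in I}\rho_{h_i}\big)\dsquare\rho_g$, we have $|V(X)-W(X)|\le\eps\|X\|_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to obtain $|I|=O(m^2)$ and errors $O(1/m)$ for large integers $m$. Choose $\delta$ of order $m^{-11/10}$. Then $|U|+1/\delta=O(m^2)$ and $D\delta=O(1/m)$.

For $0\le\ell\le m$, put $z_\ell=(\ell/m)^2$. For $\ell\in[m]$, let $w_\ell$ be the number of $d\in[D]$ with $2^{1-d}>z_{\ell-1}$. Then
\[
\sum_{\ell=1}^mw_\ell\le\sum_{d=1}^D\big(m2^{(1-d)/2}+1\big)=O(m).
\]
For $\ell=1,\dots,m$ in turn, let $F_\ell$ consist of the $4mw_\ell$ agents of $J$, not yet listed, with the largest $a_i(z_\ell)$. Put $I=U\cup\bigcup_\ell F_\ell$. If the lists cannot be filled, or fewer than $1/\delta$ agents remain, then $n=O(m^2)$. In that case take $I=[n]$ and $g(x)=\Lambda x$, where $\Lambda$ is a Lipschitz constant of $h_1$. This gives $W=V$, since $\rho_{h_1}(Y+Z)\le\rho_{h_1}(Y)+\Lambda\E[Z]$. Otherwise, take $g=g_{[n]\setminus I}$.

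Start from \eqref{eq:normal}. The layers of the $Y_i$ with rate above $z_{\ell-1}$ have total thickness at most $2w_\ell$. For every $\ell$, withdraw those with rate in $(z_{\ell-1},z_\ell]$ that are held outside $F_1\cup\dots\cup F_\ell$. Members of $F_\ell$ are left only with layers of rate above $z_{\ell-1}$. Hence at least $2mw_\ell$ of them have load at most $1/m$.

Divide the thickness of each layer withdrawn at index $\ell$ equally among these members. Their loads remain at most $2/m$. By the choice of $F_\ell$, a layer of rate $z$ now has rate at most $z_\ell\le(\sqrt z+1/m)^2$. The cost thus increases by at most
\[
\frac2m\sum_{d=1}^D2d\,2^{(1-d)/2}+\frac{2D}{m^2}=O(1/m).
\]
Apply Lemma \ref{lem:round} to the recipients with $\tau=2/m$. The other listed agents still hold nested layers. Agents outside $I$ now hold only the $B_i$, so \eqref{eq:join} and shrinking give (i).

By Lemma \ref{lem:pool}(i), the representative can take $\sum_{i\notin I}B_i$ at no extra cost. Hence $W(X)\le V(X)+O(1/m)$. Conversely, Lemma \ref{lem:pool}(ii) distributes any share of the representative among the agents outside $I$, up to a constant. This gives $V(X)\le W(X)+\delta$, and (ii) follows.
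\end{proof}

\begin{corollary}\label{cor}
Let $e(k,r)$ be the supremum, over all finite markets in $\mathcal H$, of the infimum of the errors of their $(k,r)$-reductions. There are absolute constants $c,C>0$ such that
\[
c\,k^{-1/2}\le e(k,r)\le C\,k^{-1/2}\qquad\text{whenever }1\le r\le2\sqrt k.
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{th:lower} with $m=\lceil8\sqrt k\rceil$, and Theorem \ref{th:retain}. For small $k$, retaining any one agent gives error at most $1$.
\end{proof}

\subsection{Freely designed representatives}

The market in Theorem \ref{th:lower} needs many agents because different losses call on different types. A designed representative can act as one type for one loss and as another type for the next. This gives a polynomial saving in every market.

\begin{theorem}\label{th:merge}
Let $h_1,\dots,h_n\in\mathcal H$ and $\eps\in(0,1)$. There are $g_1,\dots,g_k\in\mathcal G$, with $k\le C\eps^{-5/3}\log^3(2/\eps)$, such that
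\[
\Big|\dsquare_{i=1}^n\rho_{h_i}(X)-\dsquare_{j=1}^k\rho_{g_j}(X)\Big|\le\eps\|X\|_\infty\qquad\text{for all }X\in L^+.
\]
\end{theorem}

\begin{proof}
We obtain $O(D\delta^{-5/3})$ agents and error $O(D\delta)$. Choosing $\delta$ as a small multiple of $\eps/\log(2/\eps)$ then proves the theorem. Recall that $\delta=p^{-3}$, and put $N=2D/\delta$. We may assume $|J|\ge3Np^2$, since otherwise the original market is small enough.

\smallskip\noindent\emph{The representatives.} Choose disjoint lists in $J$, each from the agents not yet listed. First, for $j\in[p^2]$, let $E_j$ contain the $2N$ agents with the largest $a_i(jp^{-2})$. Then, for $\ell\in[p^3]$, let $F_\ell$ contain the $N/p$ agents with the largest $a_i(\ell\delta)$. Call the other agents of $J$ \emph{ordinary}. For each $\ell$, rank them $1,2,\dots$ by decreasing $a_i(\ell\delta)$, and give all listed agents rank $0$.

Let $\mathcal S$ be the family of sets of at most $2N$ ordinary agents that are unions of at most $p$ initial segments of these rankings. Then $|\mathcal S|\le(2Np^3+1)^p\le2^{3Dp}$. Color the ordinary agents independently and uniformly with $Np^2$ colors. Reveal the colors of a fixed $S\in\mathcal S$ one at a time. The number of repetitions is stochastically dominated by a binomial variable with mean $4N/p^2=8Dp$. It reaches $M=48Dp$ with probability at most $(\mathrm e/6)^M\le2^{-M}$. By a union bound, we can fix a coloring in which every $S\in\mathcal S$ has distinct colors after at most $M$ deletions.

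Partition $J$ into the color classes and the singletons of listed agents. This gives at most $4Np^2$ groups. The new market consists of the agents of $U$, one agent using $g_J$, and one agent using $\min_{i\in Q}f_i$ for each group $Q$. Let $W$ be its value.

A share of a group representative can be divided at the same cost, by giving each layer to a member who attains the minimum. Lemma \ref{lem:pool}(ii) and \eqref{eq:join} then yield $V(X)\le W(X)+\delta$. For the converse, start from \eqref{eq:normal} and give $\sum_{i\in J}B_i$ to the agent using $g_J$. By Lemma \ref{lem:pool}(i), this costs nothing extra. It remains to reallocate the $Y_i$, at an extra cost $O(D\delta)$, so that at most one member of each group is used.

\smallskip\noindent\emph{Moving layers to better ranks.} Say that a layer with rate in $((\ell-1)\delta,\ell\delta]$ has class $\ell$, and charge it the rate $\ell\delta$. The total thickness is at most $2D$, so this costs at most $2D\delta$. Consider all ways of dividing the thickness of each layer of class $\ell$ among the agents whose capacity $a_i(\ell\delta)$ is at least its size. Require that each agent either has load at most $\delta$ or holds only parts of its own layers. These plans form a nonempty compact set. Choose one that minimizes the sum of thickness times the holder's rank in the layer's class.

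Suppose that an ordinary agent holds a layer of class $\ell$. By minimality, every member of $F_\ell$ has load at least $\delta$, and so does every ordinary agent of better rank in that class. At most $N$ agents have such a load. Consequently, ordinary agents hold layers from at most $p$ classes. The ordinary agents with positive load form a union of initial segments of these classes, with at most $N+p$ members. This set belongs to $\mathcal S$.

\smallskip\noindent\emph{Removing repeated colors.} Select at most $M$ of these agents so that the others have distinct colors. For each class $\ell$, take the $M$ least loaded members of $F_\ell$ and withdraw all their layers; note that $M\le N/p$ for large $p$. Give the class-$\ell$ layers of each selected agent to a separate one of these members. No charged rate increases. The withdrawn layers have total thickness at most $2DM/(N/p)=48D/p$.

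Each list $E_j$ has at least $N$ members with load at most $\delta$. Divide every withdrawn layer of class $\ell$ equally among these members of $E_{\lceil\ell/p\rceil}$. The lists $E_j$ were chosen first, so the charged rate increases by at most $p^{-2}$. The extra cost is at most $48D\delta$, and the recipients have loads at most $2\delta$.

Every agent now has nested layers or load at most $2\delta$. Apply Lemma \ref{lem:round} to those with positive load at most $2\delta$. At most one member of each group has a nonzero share, and the representative of that group takes it. Hence $W(X)\le V(X)+O(D\delta)$.
\end{proof}

\section{Conclusion}\label{sec:7}

For bounded losses and nonnegative allocations, the exact two-agent reduction does not extend to agents whose own attitudes toward risk are mixed. If a continuous distortion function has infinite slope at zero, any failure of concavity makes a market of identical agents irreducible (Theorem \ref{th:exact}). An approximate reduction holds for all continuous distortion functions. With $k$ retained agents and one or two representatives, its worst-case error has exact order $k^{-1/2}$ (Corollary \ref{cor}).

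When all representatives can be designed, Theorems \ref{th:lower} and \ref{th:merge} place the number needed for error $\eps$ between the orders $\eps^{-1}$ and $\eps^{-5/3}\log^3(2/\eps)$. We leave the exact exponent open, along with the corresponding questions for signed allocations.

\end{document}
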